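\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\setF}{\mathcal F}
\newcommand{\setH}{\mathcal H}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\In}{\operatorname{In}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Compatible Criteria, Weight Vectors and Two Sharp Thresholds in the Max-algebraic Analytic Hierarchy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the max-algebraic Analytic Hierarchy Process (AHP), each criterion has its own set of optimal weight vectors. A theorem of Benek Gursoy, Mason and Sergeev~\cite{BMS} implies that, for three alternatives, all criteria share an optimal vector as soon as every two of them do. We ask what remains of this for $n$ alternatives: how many vectors are needed, in the worst case, so that each criterion finds one whose logarithmic error is within a fixed factor $c$ of its optimum? We prove that the number is exponential in $n$ for $1<c<2$; that it is superpolynomial but at most $n^{O(\log n)}$ for $2<c<3$; and that it is one for $c\ge3$. For $2<c<7/3$ it is $n^{\Theta(\log n)}$. If every $k$ criteria share an optimal vector, with $k\ge 2$ fixed, the two thresholds become $k/(k-1)$ and $(k+1)/(k-1)$.
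\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's analytic hierarchy process (AHP)~\cite{Saaty}, $n$ alternatives are compared in pairs under several criteria. The judgements for one criterion form a \emph{symmetrically reciprocal} matrix ({\it SR}-matrix): a positive $n\times n$ matrix $A$ with $a_{st}a_{ts}=1$ for all $s,t$. Elsner and van den Driessche~\cite{EvdD1,EvdD2} measure the fit of a positive weight vector $x$ to $A$ by
\[
e_A(x)=\max_{s,t}a_{st}x_t/x_s .
\]
The least value of $e_A$ is the max eigenvalue $\mu(A)$, and the \emph{optimal} vectors, which attain it, are the positive max-algebraic subeigenvectors of $A$.

Benek Gursoy, Mason and Sergeev~\cite{BMS} treat a finite set $\Psi$ of {\it SR}-matrices as a multi-objective problem, and call a vector globally optimal if it is optimal for every member of $\Psi$. Such a vector exists when the matrices commute in the max algebra~\cite{KSS}. Theorems 3.2 and 3.3 of~\cite{BMS} give the converse for $n=3$. For three alternatives, therefore, a global optimum exists whenever every \emph{two} criteria have a common optimum. For general $n$, Helly's theorem gives this conclusion when every $n$ criteria have a common optimum (see~\cite{GM} for the max-plus version). Pairs are no longer enough, as the following example shows.

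\begin{example}
\label{ex:five}
Let $A_1,A_2,A_3$ be obtained from
\[
\left[\begin{array}{ccccc}
1&p&1/r&1/r&1/r\\
1/p&1&q&q&q\\
r&1/q&1&4&1/4\\
r&1/q&1/4&1&4\\
r&1/q&4&1/4&1
\end{array}\right]
\]
by taking $(p,q,r)=(8,1,1)$, $(1,8,1)$ and $(1,1,8)$. The cycle $3,4,5,3$ gives $\mu(A_i)\ge4$. The error $4$ is attained by $(4,2,1,1,1)$ for $A_1,A_2$, by $(1,4,2,2,2)$ for $A_2,A_3$, and by $(2,1,4,4,4)$ for $A_1,A_3$. A global optimum would satisfy $x_1\ge2x_2$, $x_2\ge2x_3$ and $x_3\ge2x_1$, so there is none.
\end{example}

There are two natural ways of weakening the conclusion. We can allow a larger error, and we can offer the decision maker a short list of weight vectors in place of a single one. Our aim is to find out how much these two concessions achieve together.

Call $\Psi$ \emph{$k$-compatible} if any $k$ of its members, not necessarily distinct, have a common optimal vector. Call $x$ \emph{$c$-optimal} for $A$ if $e_A(x)\le\mu(A)^c$. Both notions are unaffected when all entries of the matrices and vectors are raised to the same positive power, so they do not depend on the unit of the comparison scale. Let $N_k(n,c)$ be the least $N$ (possibly infinite) with the following property: for every finite $k$-compatible set $\Psi$ of $n\times n$ {\it SR}-matrices, some list of $N$ vectors contains a $c$-optimal vector for each member of $\Psi$. The number of criteria is not restricted. In this notation, the results of~\cite{BMS} give $N_2(3,1)=1$.

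\begin{theorem}
\label{thm:main}
Fix $k\ge2$ and $c\ge1$, define $\theta$ by
\begin{equation}
\label{eq:theta}
c=1+\frac{2\theta}{k-1},
\end{equation}
and let $n\to\infty$. Then:
\begin{itemize}
\item[(i)] If $1<c<\frac{k}{k-1}$, then $N_k(n,c)=2^{\Theta(n)}$. The lower bound also holds for $c=1$.
\item[(ii)] If $\frac{k}{k-1}<c<\frac{k+1}{k-1}$, then $g=\lfloor 1/(1-\theta)\rfloor$ is at least $2$, and
\[
\exp\Big(\Omega\big((\log n)^{g/(g-1)}\big)\Big)\le N_k(n,c)\le\exp\Big(O\big((\log n)^2\big)\Big).
\]
In particular, $N_k(n,c)=n^{\Theta(\log n)}$ for $\frac{k}{k-1}<c<\frac{3k+1}{3k-3}$.
\item[(iii)] If $c\ge\frac{k+1}{k-1}$, then $N_k(n,c)=1$ for every $n$.
\end{itemize}
\end{theorem}

Thus, uniformly in $n$, a list of polynomially many vectors guarantees no better constant than a single vector does. A list of $n^{O(\log n)}$ vectors comes arbitrarily close to halving the excess $c-1$, and going below one half takes exponentially many. For pairs of criteria we also describe the approach to the upper threshold.

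\begin{theorem}
\label{thm:pairs}
For fixed $0<\varepsilon<1$ and $n\to\infty$,
\[
\exp\Big(\Omega\big((\log n)^{1+\varepsilon/2}\big)\Big)\le N_2(n,3-\varepsilon)\le\exp\Big(O\big((\log n)^{1+2\varepsilon}\big)\Big).
\]
\end{theorem}

Work on the max-algebraic AHP after~\cite{BMS} has concentrated on solving given instances: see Krivulin and Sergeev~\cite{KS} for weighted min-max solutions, and Krivulin~\cite{Kriv1,Kriv2} for Pareto frontiers and other multi-criteria formulations. We know of no earlier bounds for $N_k(n,c)$. Part (iii) of Theorem~\ref{thm:main} is an elementary Helly theorem without dimension, in the spirit of the Euclidean results of Adiprasito et al.~\cite{ABMT}. The main work lies in part (ii).

The order $n^{\log n}$ is familiar from the clique versus independent set problem. There the upper bound is due to Yannakakis~\cite{Yann}. Superpolynomial lower bounds were found by G\"o\"os~\cite{Goos}, improved by Balodis et al.~\cite{BBGJK} and made optimal by Pabbaraju~\cite{Pabb}. Aiyer et al.~\cite{AMMSW} found a related passage from exponential to quasi-polynomial growth for sup-norm covering numbers of function classes, and for $k=2$ the upper bound in (ii) is a covering estimate of that type. Our lower bound borrows from~\cite{Pabb} the idea of reading random lists up to their first hit, which is used there to make every \emph{pair} of terms inconsistent. In our construction, excluding cycles of length two only reaches $\theta<2/3$. To reach the threshold we exclude all cycles up to a prescribed length, by indexing the lists with a grid of higher dimension. Other borrowed ideas are credited where they are used.

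Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:scales} we build compatible {\it SR}-matrices from systems of partial scales, and in Section~\ref{sec:lower} we construct the systems needed for (ii).

\section{Notation and Mathematical Background}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\mathbf 1_R$ for the indicator vector of a set $R$. Throughout, $\theta$ is given by~\eqref{eq:theta} and $K=k-1$. The thresholds in Theorem~\ref{thm:main} are $\theta=1/2$ and $\theta=1$. Implied constants may depend on fixed parameters such as $k$ and $c$, but never on $n$ or on the matrices.

We take logarithms entrywise. An {\it SR}-matrix then becomes a skew-symmetric real matrix $B$, and a weight vector becomes a vector $y\in\RR^n$, with error
\[
E_B(y)=\max_{s,t}\,(b_{st}-y_s+y_t)=\max_{s,t}|b_{st}-y_s+y_t|.
\]
Put $\lambda(B)=\min_yE_B(y)$. The vector $y$ is $c$-optimal when $E_B(y)\le c\lambda(B)$.

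Any function $w:[n]^2\to\RR$ is regarded as a weighting of the complete digraph. A walk may repeat nodes and arcs, and its weight is the sum of the weights of its arcs. We use the following standard fact.

\begin{proposition}[\cite{But}, Theorem 1.6.29]
\label{pro:mean}
For $w:[n]^2\to\RR$, the minimum of $\max_{s,t}(w(s,t)-y_s+y_t)$ over $y\in\RR^n$ is attained, and equals the largest mean weight of a cycle.
\end{proposition}

By averaging over the starting points on a cycle we also obtain:
\begin{equation}
\label{eq:walk}
\begin{array}{c}
\text{if some cycle has mean greater than $\sigma$, then for each $L\ge1$}\\
\text{some walk with $L$ arcs has weight greater than $L\sigma$.}
\end{array}
\end{equation}

The next lemma is a form of the known relation between two linear relaxations of the linear ordering problem (cf.\ Newman and Vempala~\cite{NV}). We include a proof.

\begin{lemma}
\label{lem:complete}
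Let $\omega\ge0$ be a weighting of the complete loopless digraph on a finite set $V$ in which every cycle has weight at least $1$. Then there is a weighting $\rho$ with $0\le\rho\le\omega$ that satisfies $\rho(s,t)+\rho(t,s)=1$ for $s\ne t$ and, with $\rho(s,s)=0$, the triangle inequality.
\end{lemma}
\begin{proof}
Among all weightings $0\le\rho\le\omega$ in which every cycle has weight at least $1$, choose one with the least total weight. Its shortest path distances form another such weighting, since every closed walk contains a cycle. They therefore coincide with $\rho$, which gives the triangle inequality.

Let $s\ne t$. We have $\rho(s,t)+\rho(t,s)\ge1$, so we may assume that $\rho(s,t)>0$. As this value cannot be lowered, the arc $(s,t)$ lies on a cycle of weight exactly $1$. The rest of that cycle has weight at least $\rho(t,s)$, so $\rho(s,t)+\rho(t,s)\le1$.
\end{proof}

\section{Short Lists of Weight Vectors}
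\label{sec:upper}

Let $\{B_1,\ldots,B_m\}$ be $k$-compatible, with $B_i=[b^i_{st}]$. Write $\lambda_i=\lambda(B_i)$, let $P_i$ be the set of optimal vectors of $B_i$, and number the criteria so that $\lambda_1$ is smallest. If $\lambda_1=0$, then $P_1$ consists of one vector up to an additive constant. This vector lies in every $P_i$, and all upper bounds below are trivial.

Otherwise we multiply all matrices by a positive constant and move the origin, replacing $b^i_{st}$ by $b^i_{st}-y_s+y_t$ for some $y\in P_1$. So in this section we assume that $\lambda_1=1/2$ and $0\in P_1$. Put
\[
\beta(s,t)=b^1_{st}+\tfrac12,\qquad w_i(s,t)=b^i_{st}-\lambda_i,\qquad \sigma=\theta/K .
\]
For all $s,t$, including $s=t$, we then have $\beta(s,t)+\beta(t,s)=1$ and $0\le\beta(s,t)\le1$. Moreover,
\begin{align}
\beta(s,t)-1\le y_s-y_t&\le\beta(s,t)&&\text{for }y\in P_1,\label{eq:P1}\\
y_s-y_t&\ge w_i(s,t)&&\text{for }y\in P_i.\label{eq:Pi}
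\end{align}
Since $\lambda_i\ge1/2$, every $y$ with $E_{B_i}(y)\le\lambda_i+\sigma$ is $c$-optimal for $B_i$.

For each $i$ fix $y^i\in P_1\cap P_i$ with smallest entry $0$. By~\eqref{eq:P1} and~\eqref{eq:Pi}, $y^i\in[0,1]^n$ and $w_i\le1$. For nonempty $I\subseteq[m]$ let $w_I=\max_{i\in I}w_i$; this is the logarithm of the matrix $\hat S$ that~\cite{BMS} associates with these criteria. We have two sufficient conditions for $c$-optimality, the first of which follows from Proposition~\ref{pro:mean}.
\begin{itemize}
\item[(a)] If no cycle of $w_I$ has mean greater than $\sigma$, then one vector is $c$-optimal for all $B_i$ with $i\in I$.
\item[(b)] If $y^i-y\in[0,\sigma]^n$, then $y$ is $c$-optimal for $B_i$.
\end{itemize}

\subsection{Bounds for General $k$}

We first record the two elementary bounds.

\begin{proposition}
\label{pro:easy}
If $\theta\ge1$, then $N_k(n,c)=1$. If $\theta>0$, then $N_k(n,c)\le(1+K/\theta)^n$.
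\end{proposition}
\begin{proof}
Take a walk with $K$ arcs from $s$ to $t$, and for each arc choose a criterion attaining $w_{[m]}$ on it. These criteria and criterion $1$ have a common optimal vector $y$. By~\eqref{eq:Pi} and~\eqref{eq:P1}, the weight of the walk is at most $y_s-y_t\le1$. If $\theta\ge1$ then $1\le K\sigma$, and the first claim follows from~\eqref{eq:walk} and (a). For the second, round the entries of each $y^i$ down to multiples of $\sigma$ and apply (b).
\end{proof}

We next show that the exponential bound collapses once $\theta$ passes $1/2$. The repeated splitting in the proof follows the idea of Yannakakis~\cite{Yann}. What makes it applicable is a comparison of two walks read in opposite directions.

\begin{theorem}
\label{thm:quasi}
If $\theta>1/2$, then $N_k(n,c)\le\exp(O((\log n)^2))$.
\end{theorem}
\begin{proof}
Choose $0<\delta\le1$ with $\theta':=K(\sigma-\delta)>1/2$ and an integer $J\ge1/(2\theta'-1)$, and let $L=KJ$. A \emph{marked arc} is a triple $(s,t,r)$ with $s,t\in[n]$ and mark $r\in\delta\ZZ\cap[-L,1]$. Their number is $a=O(n^2)$. Criterion $i$ \emph{supports} $(s,t,r)$ if $w_i(s,t)\ge r$, and two marked arcs \emph{clash} if no criterion supports both. A \emph{heavy walk} is a walk of $L$ marked arcs whose marks add up to more than $J\theta'$. For $I\subseteq[m]$, let $\setH(I)$ be the set of heavy walks in which every arc is supported by some member of $I$.

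If $\setH(I)=\emptyset$, then (a) applies to $I$. Indeed, otherwise~\eqref{eq:walk} gives a walk with $L$ arcs and $w_I$-weight greater than $L\sigma$. Each of its arcs has weight at most $1$, and hence greater than $1-L$. Rounding these weights down to multiples of $\delta$ gives a member of $\setH(I)$.

We claim that for any two heavy walks $\gamma,\gamma'$, possibly equal, some arc of $\gamma$ clashes with some arc of $\gamma'$. Suppose not. Cut $\gamma$ into $J$ segments of $K$ arcs, with end nodes $v_0,\ldots,v_J$ and sums of marks $G_1,\ldots,G_J$. Define $v'_j$ and $G'_j$ likewise for $\gamma'$. Given $j\in[J]$, pair off the arcs of segment $j$ of $\gamma$ with those of segment $J+1-j$ of $\gamma'$, and for each pair choose a criterion supporting both arcs. These $K$ criteria and criterion $1$ have a common optimal vector $y$. Writing $\phi_j=\beta(v_j,v'_{J-j})$, we get
\begin{align*}
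G_j+G'_{J+1-j}&\le(y_{v_{j-1}}-y_{v_j})+(y_{v'_{J-j}}-y_{v'_{J+1-j}})\\
&\le\beta(v_{j-1},v'_{J+1-j})+\beta(v'_{J-j},v_j)=\phi_{j-1}+1-\phi_j .
\end{align*}
Summing over $j$ gives $2J\theta'<J+\phi_0-\phi_J\le J+1$, contrary to the choice of $J$. This proves the claim.

Now let $\setH(I)\ne\emptyset$. Call a marked arc $e$ \emph{decisive} if at least $|\setH(I)|/L$ of the walks in $\setH(I)$ contain an arc that clashes with $e$. By the claim and the pigeonhole principle, every walk in $\setH(I)$ contains a decisive arc. Let $I_0$ consist of the members of $I$ that support no decisive arc. Assign every other member of $I$ to a class $I_e$, where $e$ is a decisive arc that it supports. Then $\setH(I_0)=\emptyset$. No walk in $\setH(I_e)$ contains an arc that clashes with $e$, so
\[
|\setH(I_e)|\le(1-1/L)\,|\setH(I)| .
\]
Start from $I=[m]$, for which $|\setH(I)|\le a^L$, and split repeatedly in this way. Each split creates at most $a+1$ classes, and after at most $1+L^2\ln a$ rounds every class has $\setH=\emptyset$. One vector for each class suffices, and there are at most $(a+1)^{1+L^2\ln a}$ classes.
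\end{proof}

\subsection{Pairwise Compatible Criteria}

For $k=2$ the exponent $2$ can be lowered as $c$ approaches $3$. We use balls whose sizes are measured on a doubly exponential scale, an idea that goes back to Seymour~\cite{Sey} and is used in directed low-diameter decompositions~\cite{HHWZ}. In a digraph, call a pair $(X,Y)$ of node sets \emph{complete} if there is an arc from every node of $X$ to every node of $Y$. A set $Q$ \emph{separates} the pair if $X\subseteq Q$ and $Y\cap Q=\emptyset$.

\begin{lemma}
\label{lem:separate}
Fix an integer $h\ge1$. In a digraph on $\nu\ge2$ nodes with no closed walk of $2h$ arcs, there is a family of $\exp(O((\log\nu)^{1+1/h}))$ sets such that every complete pair is separated by one of them.
\end{lemma}
\begin{proof}
Let $\Out_j(p)$ be the set of ends of walks with exactly $j$ arcs starting at $p$, and let $\In_j(u)=\{p\mid u\in\Out_j(p)\}$. Put $\Lambda=(\log_2\nu)^{1/h}$ and $\eta_j=2^{-\Lambda^{h-j}}$ for $1\le j\le h$. Given a complete pair $(X,Y)$, we build a separating set $Q$ in rounds, and keep a record from which $Q$ can be recovered. It suffices to show that the record has $O(\Lambda\log\nu)$ bits.

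Let $U\ne\emptyset$ be the set of nodes not yet placed inside or outside $Q$. For each $p$ the sets $\Out_h(p)$ and $\In_h(p)$ are disjoint, so one of them contains at most half of $U$. We may assume that
\[
Z_h=\{p\in U\mid |\Out_h(p)\cap U|\le\eta_h|U|\}
\]
contains at least half of $U$. (Otherwise, for this round, reverse all arcs and exchange $X$ with $Y$ and inside with outside. This choice depends only on $U$.) Put $U_h=U$, and for $j=h-1,\ldots,1$ define
\begin{align*}
U_j&=\{u\in U\mid |\In_j(u)\cap Z_{j+1}|\le\eta_j|Z_{j+1}|/2\},\\
Z_j&=\{p\in Z_{j+1}\mid |\Out_j(p)\cap U_j|\le\eta_j|U|\}.
\end{align*}
There are at most $\eta_j|Z_{j+1}||U|/2$ pairs $(p,u)\in Z_{j+1}\times U_j$ with $u\in\Out_j(p)$. Hence $|Z_j|\ge|Z_{j+1}|/2$, and $|Z_1|\ge2^{-h}|U|$. Finally put $U_0=U\setminus Z_1$.

For $0\le j<h$ fix a set $R_j\subseteq Z_{j+1}$, of size $2^{O(\Lambda^{h-j})}$, that meets $\In_j(u)$ for every $u\in U\setminus U_j$. For $j=0$ we can take $R_0=Z_1$. For $j\ge1$, a sample of $\lceil2\eta_j^{-1}\ln\nu\rceil+1$ independent uniform elements of $Z_{j+1}$ works with positive probability, and its size is as stated because $\log\log\nu=O(\Lambda)$. All these sets depend only on $U$. There are now two cases.

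If $X\cap U\subseteq U_j$ for all $j$, record this fact, place $Z_1$ outside $Q$, and continue with $U_0$. This costs $O(1)$ bits and lowers $\log_2|U|$ by at least $2^{-h}$.

Otherwise let $j<h$ be the largest index with $X\cap U\not\subseteq U_j$. Then $X\cap U\subseteq U_{j+1}$, and some $p\in R_j$ has a walk of $j$ arcs to a node of $X$. As the pair is complete, $Y\subseteq\Out_{j+1}(p)$. Record $j$ and $p$. Place $U\setminus U_{j+1}$ outside $Q$, place $U_{j+1}\setminus\Out_{j+1}(p)$ inside $Q$, and continue with $U_{j+1}\cap\Out_{j+1}(p)$. Since $p\in Z_{j+1}$, this set has at most $\eta_{j+1}|U|$ elements. The round costs $O(\Lambda^{h-j})$ bits and lowers $\log_2|U|$ by at least $\Lambda^{h-j-1}$.

No node of $X$ is ever placed outside $Q$, and no node of $Y$ inside. The last round costs $O(\log\nu)$ bits, and every other round costs $O(\Lambda)$ bits per unit decrease of $\log_2|U|$. The total is $O(\Lambda\log\nu)$.
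\end{proof}

\begin{theorem}
\label{thm:refined}
If $h\ge1$ is an integer and $c>3-1/h$, then
\[
N_2(n,c)\le\exp\big(O((\log n)^{1+1/h})\big).
\]
\end{theorem}
\begin{proof}
Here $\sigma=\theta>1-1/(2h)$. Choose $\delta$, the reciprocal of a positive integer, with $\theta':=\theta-\delta>1-1/(2h)$. On the node set $[n]\times(\delta\ZZ\cap[0,1])$ put
\[
X_i=\{(s,\tau)\mid y^i_s\ge\tau+\theta'\},\qquad Y_i=\{(s,\tau)\mid y^i_s\le\tau\},
\]
and take the digraph with arc set $\bigcup_iX_i\times Y_i$.

Suppose that it has a closed walk through nodes $(s_j,\tau_j)$, indexed modulo $2h$, whose $j$th arc lies in $X_{i_j}\times Y_{i_j}$. The $\tau_j$ cancel around the walk, and so do the entries of $y^{i_1}$. Hence
\[
2h\theta'\le\sum_{j=1}^{2h}\Big[\big(y^{i_j}_{s_j}-y^{i_j}_{s_{j+1}}\big)-\big(y^{i_1}_{s_j}-y^{i_1}_{s_{j+1}}\big)\Big].
\]
The first term is $0$ and each of the others is at most $1$, by~\eqref{eq:P1}. This contradicts $2h\theta'>2h-1$.

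Lemma~\ref{lem:separate} therefore applies, with $\nu=O(n)$. Group the criteria $i$ according to a member of the family that separates $(X_i,Y_i)$. If $i,i'$ lie in the same group, then $X_i\cap Y_{i'}=\emptyset$. Taking $\tau$ to be $y^{i'}_s$ rounded up to a multiple of $\delta$, we obtain $y^i_s<\tau+\theta'\le y^{i'}_s+\theta$ for every $s$. By (b), the entrywise minimum of the vectors $y^i$ in a group is $c$-optimal for the whole group.
\end{proof}

\section{Partial Scales and {\it SR}-matrices}
\label{sec:scales}

We now turn to lower bounds. Both thresholds come from one construction, whose input is the following combinatorial object.

\begin{definition}
\label{def:system}
Let $\ell\ge2$ and $g\ge1$ be integers and let $\mathcal A$ be a finite set. A \emph{scale} is a map from a subset of $\mathcal A$ to $[\ell]$. Given a nonempty set $\setF$ of scales, write $\alpha\prec\alpha'$ if some $f\in\setF$ is defined at both points and $f(\alpha)<f(\alpha')$. We call $\setF$ an \emph{$(\ell,g)$-system} if there is no cycle
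\[
\alpha_1\prec\alpha_2\prec\cdots\prec\alpha_r\prec\alpha_1\qquad\text{with }r\le g .
\]
A subset of $\mathcal A$ is \emph{full} if some $f\in\setF$ takes all $\ell$ values on it. We write $\chi(\setF)$ for the least number of subsets, none of them full, that cover $\mathcal A$.
\end{definition}

The elements of $\mathcal A$ will be the criteria, and each scale will contribute a path of $\ell+1$ alternatives. Criterion $\alpha$ will force the weights to jump at step $f(\alpha)$ of this path, and there will be no room for $\ell$ jumps.

\begin{theorem}
\label{thm:transfer}
Let $\kappa=g/(g+1)$, let $0\le\theta<\kappa$ and let $\ell(\kappa-\theta)\ge k+1$. If $\setF$ is an $(\ell,g)$-system, then
\[
N_k(n,c)\ge\chi(\setF)\qquad\text{for all }n\ge(\ell+1)|\setF|+2 .
\]
\end{theorem}
\begin{proof}
Let $V=\setF\times\{0,\ldots,\ell\}$. For $\alpha\in\mathcal A$ define the disjoint sets
\[
V^-_\alpha=\{(f,f(\alpha)-1)\},\qquad V^+_\alpha=\{(f,f(\alpha))\},
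\]
where $f$ ranges over the scales defined at $\alpha$. Give the weight $\omega=0$ to all arcs from $(f,j-1)$ to $(f,j)$, the weight $\omega=1/(g+1)$ to all other arcs in $\bigcup_\alpha V^-_\alpha\times V^+_\alpha$, and the weight $\omega=1$ to the remaining arcs between distinct nodes.

We first check that every cycle has weight at least $1$. Take a cycle with no arc of weight $1$, and let it have $r$ arcs of weight $1/(g+1)$. Then $r\ge1$, as the arcs of weight $0$ form paths. Let the $i$th of these $r$ arcs lie in $V^-_{\alpha_i}\times V^+_{\alpha_i}$. It ends at a node $(f,f(\alpha_i))$, from which the cycle follows arcs of weight $0$, possibly none, to a node $(f,j)\in V^-_{\alpha_{i+1}}$. Thus $f(\alpha_{i+1})=j+1>f(\alpha_i)$. Hence $\alpha_1\prec\cdots\prec\alpha_r\prec\alpha_1$, and so $r\ge g+1$, as required.

Let $\rho$ be given by Lemma~\ref{lem:complete}. Put $z_{st}=\rho(s,t)-\frac12$ for $s\ne t$, and $z_{ss}=0$. The matrix $[z_{st}]$ is skew-symmetric, with entries in $[-\frac12,\frac12]$. Define
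\[
y^\alpha_s=\min_{t\in V^-_\alpha}\rho(s,t)\in[0,1],
\]
with $y^\alpha=0$ if $V^-_\alpha$ is empty. The triangle inequality gives $-\rho(t,s)\le y^\alpha_s-y^\alpha_t\le\rho(s,t)$, and therefore
\begin{equation}
\label{eq:ball}
|y^\alpha_s-y^\alpha_t-z_{st}|\le\tfrac12\qquad\text{for all }\alpha,s,t.
\end{equation}
Our criteria are the skew-symmetric matrices $B_\alpha$ with entries
\[
b^\alpha_{st}=y^\alpha_s-y^\alpha_t+Kz_{st}.
\]
Clearly $|b^\alpha_{st}|\le1+K/2$. Suppose that $f(\alpha)=j$, and let $s=(f,j)$ and $t=(f,j-1)$. Then $y^\alpha_t=0$, and $z_{st}=\frac12$ because $\rho(t,s)=0$. Also $\rho(s,t')=1-\rho(t',s)\ge\kappa$ for all $t'\in V^-_\alpha$, so $y^\alpha_s\ge\kappa$. Thus
\begin{equation}
\label{eq:jump}
b^\alpha_{(f,j),(f,j-1)}\ge\kappa+K/2\qquad\text{whenever }f(\alpha)=j .
\end{equation}

Given $\alpha_1,\ldots,\alpha_k$, put $y=y^{\alpha_1}+\cdots+y^{\alpha_k}$. For each $i$,
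\[
y_s-y_t-b^{\alpha_i}_{st}=\sum_{j\ne i}\big(y^{\alpha_j}_s-y^{\alpha_j}_t-z_{st}\big),
\]
so $E_{B_{\alpha_i}}(y)\le K/2$ by~\eqref{eq:ball}. To make this error optimal, fix $o\in V$ and add $n-|V|\ge2$ copies of $o$, each with the same entries as $o$ against $V\setminus\{o\}$. Among $o$ and its copies let all entries be $0$, except that every $B_\alpha$ has the entry $K/2$ on the arcs of one fixed triangle and $-K/2$ on the reverse arcs. Then $\lambda(B_\alpha)\ge K/2$ by Proposition~\ref{pro:mean}. The vector $y$, extended by the value $y_o$ on the copies, still has error at most $K/2$. Hence $\lambda(B_\alpha)=K/2$ for all $\alpha$, and the enlarged matrices are $k$-compatible.

Finally, let $y$ be any vector and let $I$ be the set of $\alpha$ for which it is $c$-optimal, that is, $E_{B_\alpha}(y)\le K/2+\theta$. Suppose that some $f$ takes all $\ell$ values on $I$. By~\eqref{eq:jump}, $y_{(f,j)}-y_{(f,j-1)}\ge\kappa-\theta$ for every $j\in[\ell]$. For any $\alpha\in I$ we then obtain the contradiction
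\[
k+1\le\ell(\kappa-\theta)\le y_{(f,\ell)}-y_{(f,0)}\le b^\alpha_{(f,\ell),(f,0)}+K/2+\theta\le k+\theta .
\]
So $I$ is not full, and at least $\chi(\setF)$ vectors are needed.
\end{proof}

Every nonempty set of scales is an $(\ell,1)$-system. This already gives the exponential lower bound.

\begin{corollary}
\label{cor:exp}
If $0\le\theta<1/2$, then $N_k(n,c)\ge2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
Fix $\ell$ as in Theorem~\ref{thm:transfer} for $g=1$, and put $d=\lfloor(n-2)/(\ell+1)\rfloor$. Let $\setF$ consist of the $d$ coordinate maps on $\mathcal A=[\ell]^d$. A set that is not full misses a value in every coordinate, so it has at most $(\ell-1)^d$ elements. Hence $\chi(\setF)\ge(\ell/(\ell-1))^d$.
\end{proof}

\section{Systems without Short Cycles}
\label{sec:lower}

Our objective in this section is to construct, for any $g$, systems for which $\chi(\setF)$ is superpolynomial in $|\setF|$. Fix $\ell,g\ge2$ and put $q=g\ell$. Fix $0<\xi<1/2$ so small that
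\[
2^{H(\xi)}\le\big(q/(q-1)\big)^{1/2},
\]
where $H$ is the binary entropy function. For an integer $d\ge1$ let
\[
M=d^g,\qquad \mathcal A=(\ZZ/q\ZZ)^M .
\]
Call $R\subseteq[M]$ \emph{large} if $|R|\ge\xi M$. By the usual entropy bound, at most $2^{H(\xi)M}$ subsets are not large. Write $\alpha\to\alpha'$ if $\alpha'-\alpha=\mathbf 1_R$ for some large $R$. A \emph{chain} is a sequence $\alpha_1\to\cdots\to\alpha_\ell$.

We first show that chains are hard to avoid. The rank argument is the one used to bound the Sperner capacity of a directed cycle~\cite{Alon,CFGLS}.

\begin{lemma}
\label{lem:rank}
A set $I\subseteq\mathcal A$ that contains no chain satisfies $|I|\le2\ell\,(1-1/q)^{M/2}|\mathcal A|$.
\end{lemma}
\begin{proof}
Classify each $\alpha\in I$ by the number of terms of a longest sequence $\alpha_1\to\cdots\to\alpha$ in $I$. This gives fewer than $\ell$ parts, and the relation $\to$ never holds inside a part. Within a part, join two elements if their difference is $\pm\mathbf 1_R$ with $R\ne\emptyset$. Such an $R$ is not large, so all degrees are at most $2(2^{H(\xi)M}-1)$. By greedy colouring, each part splits into at most $2\cdot2^{H(\xi)M}$ independent sets.

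Let $C$ be the real matrix indexed by $\ZZ/q\ZZ$ with $C_{aa}=1$, $C_{a,a+1}=-1$ and zeros elsewhere. It has rank $q-1$, so its $M$th Kronecker power has rank $(q-1)^M$. This power has unit diagonal, and its entry $(\alpha,\alpha')$ vanishes unless $\alpha'-\alpha\in\{0,1\}^M$. Its principal submatrix on any of our independent sets is therefore an identity matrix, so each of them has at most $(q-1)^M$ elements. Thus $|I|\le2\ell\,2^{H(\xi)M}(q-1)^M$, and the choice of $\xi$ completes the proof.
\end{proof}

We would like every chain to be ranked by a scale that reads only $O(M/d)$ coordinates. For this purpose we attach a list of coordinates to each point of the grid $[d]^g$. The next lemma is our version of the random first-hit device of Pabbaraju~\cite{Pabb}; see also~\cite{AIK}.

\begin{lemma}
\label{lem:lists}
Let $\Gamma=\lceil3/\xi\rceil$. There are sequences $\pi_p(1),\pi_p(2),\ldots$ in $[M]$, one for each $p\in[d]^g$, such that the numbers $t_p(R)=\min\{t\mid\pi_p(t)\in R\}$ satisfy
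\[
\sum_{p\in[d]^g}t_p(R)\le\Gamma M\qquad\text{for every large }R .
\]
\end{lemma}
\begin{proof}
Choose all terms independently and uniformly. For a fixed large $R$, the sum is distributed as the time of the $M$th success in independent trials with success probability $|R|/M\ge\xi$. Let $Z$ count the successes in the first $\Gamma M$ trials. The sum exceeds $\Gamma M$ with probability
\[
\Pr(Z<M)\le2^M\,\mathbb E\,2^{-Z}\le2^M(1-\xi/2)^{\Gamma M}\le(2e^{-3/2})^M<2^{-M}.
\]
A union bound over the sets $R$ finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:system}
For fixed $\ell,g\ge2$ and every $d\ge1$, there is an $(\ell,g)$-system $\setF$ with
\[
|\setF|\le\exp\big(O(d^{g-1})\big),\qquad \chi(\setF)\ge\frac1{2\ell}\Big(\frac q{q-1}\Big)^{d^g/2}.
\]
\end{theorem}
\begin{proof}
Fix the lists of Lemma~\ref{lem:lists}. We associate a scale with each chain $\alpha_1\to\cdots\to\alpha_\ell$. Write $\alpha_{j+1}-\alpha_j=\mathbf 1_{R_j}$ and $\tau_p=\max_jt_p(R_j)$, so that $\sum_p\tau_p\le\ell\Gamma d^g$. For each axis $a\in[g]$, the $d$ slices $\{p\mid p_a=x\}$ partition the grid. Choose one of them on which $\sum\tau_p\le\ell\Gamma d^{g-1}$, and call the union $T$ of the $g$ chosen slices the \emph{cross} of the chain. Then
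\[
\sum_{p\in T}\tau_p\le\Delta:=g\ell\Gamma d^{g-1}.
\]
Let $S=\{\pi_p(t)\mid p\in T,\ t\le\tau_p\}$, so that $|S|\le\Delta$. Put $f(\alpha)=j$ if $\alpha$ agrees with $\alpha_j$ on $S$, and leave $f(\alpha)$ undefined if there is no such $j$.

For $j<j'$, the difference $\alpha_{j'}-\alpha_j=\mathbf 1_{R_j}+\cdots+\mathbf 1_{R_{j'-1}}$ has all its entries in $\{0,\ldots,\ell-1\}$ and is nonzero on $R_j$. For every $p\in T$, the first $\tau_p$ terms of $\pi_p$ meet $R_j$. It follows that $f$ is well defined, and that $f(\alpha)<f(\alpha')$ implies:
\begin{itemize}
\item[(i)] the entries of $\alpha'-\alpha$ on $S$ lie in $\{0,\ldots,\ell-1\}$;
\item[(ii)] for every $p\in T$, the vectors $\alpha$ and $\alpha'$ differ at $\pi_p(t)$ for some $t\le\tau_p$.
\end{itemize}

Let $\setF$ be the set of all scales obtained in this way. Such a scale is determined by the cross $T$, the positive integers $(\tau_p)_{p\in T}$ with sum at most $\Delta$, and the restrictions of $\alpha_1,\ldots,\alpha_\ell$ to $S$. Hence
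\[
|\setF|\le d^g\,2^\Delta q^{\ell\Delta}=\exp\big(O(d^{g-1})\big).
\]
Every set that contains a chain is full, so Lemma~\ref{lem:rank} gives the bound on $\chi(\setF)$.

It remains to exclude a cycle $\alpha^1\prec\cdots\prec\alpha^r\prec\alpha^{r+1}=\alpha^1$ with $r\le g$. Let its $a$th step be witnessed by a scale with data $T^a$, $(\tau^a_p)$ and $S^a$. From $T^a$ take the slice belonging to axis $a$. These $r$ slices prescribe different coordinates, so some point $p$ lies in all of $T^1,\ldots,T^r$.

Let $t$ be the least index such that $\alpha^1,\ldots,\alpha^r$ do not all agree at the coordinate $i=\pi_p(t)$. By (ii), $t$ exists and $t\le\tau^a_p$ for every $a$. Hence $i\in S^a$ for every $a$. By (i), the $r$ differences $\alpha^{a+1}_i-\alpha^a_i$ lie in $\{0,\ldots,\ell-1\}$, and they are not all zero. Their sum is thus represented by an integer between $1$ and $g(\ell-1)<q$. But this sum is zero modulo $q$, a contradiction.
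\end{proof}

Combining this with Theorem~\ref{thm:transfer} gives our main lower bound.

\begin{corollary}
\label{cor:lower}
If $g\ge2$ is an integer and $0\le\theta<g/(g+1)$, then
\[
N_k(n,c)\ge\exp\big(\Omega((\log n)^{g/(g-1)})\big).
\]
\end{corollary}
\begin{proof}
Fix $\ell$ as in Theorem~\ref{thm:transfer}. For large $n$, apply Theorem~\ref{thm:system} with $d=\lfloor(\delta\log n)^{1/(g-1)}\rfloor$, where $\delta>0$ is a constant small enough to ensure that $(\ell+1)|\setF|+2\le n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pairs}]
Parts (i) and (iii) of Theorem~\ref{thm:main} follow from Proposition~\ref{pro:easy} and Corollary~\ref{cor:exp}. In part (ii) we have $1/2<\theta<1$, and $g=\lfloor1/(1-\theta)\rfloor$ satisfies $g\ge2$ and $\theta<g/(g+1)$. The two bounds are then Corollary~\ref{cor:lower} and Theorem~\ref{thm:quasi}. We have $g=2$ when $\theta<2/3$, that is, when $c<(3k+1)/(3k-3)$.

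In Theorem~\ref{thm:pairs} we have $g=\lfloor2/\varepsilon\rfloor$, so $g/(g-1)\ge1+\varepsilon/2$. For the upper bound apply Theorem~\ref{thm:refined} with $h=\lceil1/\varepsilon\rceil-1$, which satisfies $h\ge1$ and $\varepsilon<1/h\le2\varepsilon$.
\end{proof}

\begin{remark}
\label{rem:minmax}
The {\it SR}-matrices of Theorem~\ref{thm:transfer} all have the same max eigenvalue $\mu>1$, and after taking a small entrywise power their entries lie in Saaty's interval $[1/9,9]$. By~\cite[Proposition 4.1]{BMS}, the min-max error of a set of criteria is its generalised spectral radius $\hat\mu$. So the lower bounds can be read as follows. Any $k$ of these criteria have $\hat\mu=\mu$, yet every partition of the criteria into fewer than $\chi(\setF)$ groups has a group with $\hat\mu>\mu^c$.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclus}

For three alternatives, agreement between every two criteria yields a globally optimal weight vector~\cite{BMS}. We have shown how much of this survives when the number of alternatives grows and every $k$ criteria agree, for fixed $k$. One vector achieves the factor $(k+1)/(k-1)$ in the logarithmic error, and polynomially many cannot guarantee any smaller constant (Proposition~\ref{pro:easy} and Corollary~\ref{cor:lower}). Quasi-polynomially many achieve every factor above $k/(k-1)$, while every factor below it requires exponentially many in the worst case (Theorem~\ref{thm:quasi} and Corollary~\ref{cor:exp}).

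Two questions about the thresholds remain open. At $c=k/(k-1)$ itself, our results only place $N_k(n,c)$ between $n^{\Omega(\log n)}$ and $2^{O(n)}$. For $2/3\le\theta<1$ we have not determined the power of $\log n$ in $\log N_k(n,c)$. It would be interesting to know whether, for $k=2$, it follows the steps $2,\frac32,\frac43,\ldots$ of our lower bound.

\end{document}
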